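# Exact Validity and Squared Error Rates for Prepivoted Randomization Tests of Neyman's Null

Claude

*Autonomous unpublished manuscript*

## Abstract

A prepivoted randomization test is exact under Fisher's sharp null. Under Neyman's weak null, its existing guarantee is the same as that of the normal approximation from which it is built. We show that much more is true once a vanishing Gaussian perturbation, or dither, is added to the estimator. For real or vector outcomes, the excess Type I error is at most of the order of the *square* of the usual normal approximation rate. With bounded outcomes this is $N^{-1}$ for one-sided tests and $N^{-2}$ for two-sided tests, uniformly over patterns of effect heterogeneity, and both rates are attained. For two-sided tests with equal arms there is no excess at all. Provided that no unit dominates, the rejection probability equals $\alpha$ under the sharp null and is strictly smaller under every other weak null. The same holds in rerandomized designs with equal arms, and a small correction achieves it under complete randomization with any allocation ratio. Without the dither, the excess can be of order $N^{-1/2}$.

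## 1 Introduction

A randomized experiment can be used to ask whether the treatment affects anyone, or whether it has an effect on average. The first question leads to Fisher's sharp null, which randomization tests handle exactly. The second leads to Neyman's weak null, which leaves the missing potential outcomes unknown and is usually handled by a conservative normal approximation.

One procedure can serve both purposes. Ding (2017) and Wu and Ding (2021) showed that studentized randomization tests are asymptotically valid under the weak null. Cohen and Fogarty (2022) gave a general construction, Gaussian prepivoting, in which a large-sample $p$-value is used as the statistic of a randomization test. Their open question on multivariate one-sided tests was resolved by the Gaussian comparison inequality of Fogarty (2026). These are first-order results. They do not say whether the randomization step gains anything when effects are heterogeneous, although higher-order accuracy was the original purpose of prepivoting (Beran, 1988).

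Results beyond first order are more limited. For independent samples, Gaussian prepivoting leaves an error of order $N^{-1/2}$, which additional bootstrap layers reduce (Fogarty, 2021). For finite populations, Shi and Ding (2022) give Berry–Esseen bounds. Yu, Zhu and Liu (2024), following Imbens and Menzel (2021), obtain a second-order bootstrap refinement for non-lattice outcomes, under conditions that remove the conservativeness of the variance estimator. Concentration inequalities give finite-sample validity when bounds on the outcomes are known, at the price of conservative critical values (Sandoval et al., 2026; Freidling, 2026). Closest to our aim, Sudijono, Dobriban and Tchetgen Tchetgen (2026) prove that Fisher's test is exactly valid for the weak null in balanced experiments with binary outcomes. They show that this can fail for other outcomes, and identify validity beyond the binary case as an open challenge.

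We treat general outcomes in $\mathbb R^d$. We add a little Gaussian noise to the estimator, in both the observed statistic and its reference distribution. Such smoothing is a familiar remedy for lattice effects in the bootstrap (Lahiri, 1993). No safety margin is added, and the rejection probability under the sharp null is exactly $\alpha$. For bounded outcomes and large $N$, we obtain the following bounds on the excess Type I error under the weak null.

| Test, with dither | One-sided | Two-sided | Two-sided, equal arms |
|---|---|---|---|
| Normal approximation | $O(N^{-1/2})$ | $O(N^{-1})$ | $O(N^{-1})$ |
| Prepivoted randomization test | $O(N^{-1})$ | $O(N^{-2})$ | $0$ |
| With the correction of §5.1 | not treated | $0$ | $0$ |

The first row lists, for comparison, the familiar orders of error (Hall, 1992), which arise already under the sharp null.

The gain comes from combining exactness with conservativeness. Let $\sigma^2$ be the variance of the individual effects and $r$ the order of the normal approximation error. The test is exact at $\sigma=0$, so its error turns out to be of order $r\sigma$. Neyman's variance bound meanwhile lowers the rejection probability by a multiple of $\sigma^2$. The largest value of $Cr\sigma-c\sigma^2$ is of order $r^2$. If rejection under the sharp null is uncorrelated with each unit's assignment, the linear term vanishes and validity is exact.

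Section 2 sets notation. Section 3 defines the test and states the main theorem and its sharpness, and §4 presents the expansion behind them. Section 5 treats unequal arms and rerandomization, and §6 concludes. The appendix contains the proofs.

## 2 Notation and review

### 2.1 Notation for finite population causal inference

Unit $j=1,\dots,N$ has fixed potential outcomes $y_j(0),y_j(1)\in\mathbb R^d$ and effect $\tau_j=y_j(1)-y_j(0)$. The assignment $Z$ is uniform on $\Omega=\{w\in\{0,1\}^N:\sum w_j=n_1\}$. Put $n_0=N-n_1$, $p=n_1/N$ and $q=1-p$. Bars denote averages over all units. The sharp null $H_F$ states that every $\tau_j$ is zero, and the weak null $H_N$ that $\bar\tau=0$.

We write $|\cdot|$ for Euclidean norms, a dot for inner products of vectors or matrices, $a^{\otimes2}=aa^{\mathsf T}$, and $\gamma_\Sigma$ for the law $\mathcal N(0,\Sigma)$. For data $y$ and an assignment $w$, let $\hat\tau$ be the difference in means and let

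$$\hat V=N\sum_j\Big(\frac{w_j}{n_1^2}+\frac{1-w_j}{n_0^2}\Big)(y_j-\bar y)^{\otimes2}.$$

This is Neyman's covariance estimator with the null imposed. Under $H_N$ it differs from the usual version by $O_p(1/N)$.

### 2.2 Test statistics

**Condition 1.** The base statistic is $f\{H(\hat V)\sqrt N\hat\tau\}$. Here $H$ is a smooth map from positive definite matrices to invertible matrices, and $f(a)=\inf\{t>0:a\in tK\}$. The set $K\subset\mathbb R^d$ is closed and convex, has the origin in its interior, and contains no line.

We call the statistic *two-sided* if $K=-K$. Examples are the absolute $t$-statistic, Hotelling's statistic, the maximum absolute $t$-statistic and every norm of $\hat\tau$. The choice $K=(-\infty,1]^d$ covers the one-sided maximum $t$-statistic.

### 2.3 Regularity conditions

Let $u_j=qy_j(1)+py_j(0)$ and $S=(Npq)^{-1}\sum(u_j-\bar u)^{\otimes2}$. The covariance of $\sqrt N\hat\tau$ is $NS/(N-1)$.

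**Assumption 1.** For a constant $\lambda>0$, we have $\lambda\le p\le1-\lambda$, $S\succeq\lambda I$, and $N^{-1}\sum_j|y_j(z)-\bar y(z)|^2\le1/\lambda$ for $z=0,1$.

We measure heterogeneity under $H_N$ and the influence of the most extreme unit by

$$\sigma^2=N^{-1}\sum_j|\tau_j|^2,\qquad m=N^{-1/2}\max_{j,z}|y_j(z)-\bar y(z)|.$$

Bounded outcomes give $m=O(N^{-1/2})$. The fourth-moment assumption of Cohen and Fogarty (2022) gives $m=O(N^{-1/4})$. We impose no non-lattice condition.

## 3 Gaussian prepivoting with a dither

### 3.1 The test and its Type I error rate

Fix $h>0$ and let $\xi\sim\mathcal N(0,I_d)$ be independent of $Z$. Define

$$G(y,w,\xi)=\gamma_{(1+h^2)\hat V}\Big\{a:f\big(H(\hat V)a\big)\le f\big(H(\hat V)(\sqrt N\hat\tau+h\hat V^{1/2}\xi)\big)\Big\},$$

with $G=0$ if $\hat V$ is singular. Let $g(y)$ be the $1-\alpha$ quantile of $G(y,W,\xi')$, where $(W,\xi')$ is an independent copy of $(Z,\xi)$. The test rejects when $G(y(Z),Z,\xi)>g(y(Z))$. Denote its rejection probability by $R$.

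Under $H_F$, we have $R\le\alpha$ for every population. Setting $h=0$ recovers Gaussian prepivoting.

**Theorem 1.** *Fix $\alpha\in(0,1/2)$, $\eta\in(0,1)$, $\lambda>0$ and a statistic satisfying Condition 1. There are positive constants $m_0,c,C$, depending only on these choices, with the following property. Suppose that $H_N$ and Assumption 1 hold, that $m\le m_0$, and that $m^{1-\eta}\le h\le1$. Then $R=\alpha$ if $\sigma=0$, and in all cases*

$$R\le\alpha+Cr\sigma-c\sigma^2\le\alpha+\frac{C^2r^2}{4c},$$

*where*

$$r=\begin{cases}m&\text{for any statistic},\\ m^2&\text{for a two-sided statistic},\\ 0&\text{for a two-sided statistic with }n_1=n_0.\end{cases}$$

To test $\bar\tau=b$, subtract $b$ from the treated outcomes. This leaves $m$ and Assumption 1 unchanged, so inverting the tests gives the following result.

**Corollary 1.** *Take equal arms, a two-sided statistic and $h=N^{-1/5}$. Suppose Assumption 1 holds and the fourth central moments of the potential outcomes are bounded. For all $N\ge N_0$, the resulting confidence set covers $\bar\tau$ with probability at least $1-\alpha$, with equality if and only if the effect is constant. The threshold $N_0$ depends on the population only through $\lambda$ and the moment bound.*

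**Remark 1.** The dither costs little power. When $\sqrt N\bar\tau$ is bounded, the rejection probability is within $O(m+h^2)$ of the usual Gaussian power formula; see Appendix B. For bounded outcomes one may take $h=N^{-1/2+\epsilon}$.

**Remark 2.** Some restriction on $m$ is necessary. Let one unit's treated outcome offset a common effect $b/\sqrt N$ on all the other units. Whenever that unit is a control, the data are those of a constant effect $b/\sqrt N$, which a useful test detects when $b$ is large.

### 3.2 Sharpness

Put $\kappa=(q-p)/\sqrt{pq}$, and let $z$ be the normal critical value of the one- or two-sided $t$-test.

**Theorem 2.** *Let $d=1$, and fix $p$ and $\alpha\in(0,1/2)$. In (a) and (b), let $h\to0$ with $h\ge N^{-1/2+\epsilon}$. In each case below there are uniformly bounded populations satisfying $H_N$ and Assumption 1 for which the stated inequality holds.*

*(a) For the one-sided $t$-statistic, $R\ge\alpha+c/N$ for all large $N$.*

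*(b) For the absolute $t$-statistic with $p\ne1/2$ and $(1+\kappa^2)(z^2-3)\ne3$, $R\ge\alpha+c/N^2$ for all large $N$.*

*(c) For the absolute $t$-statistic with $p=1/2$ and no dither, $R\ge\alpha+c/\sqrt N$ for infinitely many $N$.*

## 4 Why the error is squared

### 4.1 A sharp null attached to each weak null

Let $\varepsilon_j=(Z_j-p)/\sqrt{pq}$. Then

$$\sum_j\varepsilon_j=0,\qquad\varepsilon_j^2=1+\kappa\varepsilon_j,\qquad1/\varepsilon_j=\varepsilon_j-\kappa.$$

For an array $v=(v_1,\dots,v_N)$, write $L_v=\sum\varepsilon_jv_j$. For a centered array $x$ of vectors, define

$$A=L_x,\qquad S=\sum_jx_j^{\otimes2},\qquad B=\sum_j\varepsilon_jx_j^{\otimes2}.$$

If data $y$ are represented by $x_j=(y_j-\bar y)/\sqrt{Npq}$, then $\sqrt N\hat\tau=A$ and $\hat V=\sum\varepsilon_j^2x_j^{\otimes2}=S+\kappa B$. We write $g(x)$ for the critical value. Functions of an uncentered array are evaluated after centering it.

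Let $\varphi(a,V,g)$ be the probability over $\xi$ that $G>g$ when $\sqrt N\hat\tau=a$ and $\hat V=V$. Given the assignment, the test rejects with probability

$$\varphi_x=\varphi\{A,S+\kappa B,g(x)\}.$$

Now take a population satisfying $H_N$, and set

$$x_j=\frac{u_j-\bar u}{\sqrt{Npq}},\qquad\theta_j=\frac{\tau_j}{\sqrt N},\qquad S_\theta=\sum_j\theta_j^{\otimes2}.$$

The two definitions of $S$ agree, and $\operatorname{tr}S_\theta=\sigma^2$. Since $y_j(Z_j)=u_j+(Z_j-q)\tau_j$, the observed array is $X^1$, where

$$X_j^s=x_j+s\theta_j/\varepsilon_j,\qquad0\le s\le1.$$

This path starts at a sharp null. At the realized assignment, the scaled difference in means equals $A$ for every $s$, because $\sum\theta_j=0$. The mean of $X^s$ is $sL_\theta/N$, so its covariance estimate is

$$\hat V_s=S+\kappa B+sV_1+s^2\big(S_\theta-L_\theta^{\otimes2}/N\big),\qquad V_1=2\operatorname{sym}\Big(\sum_j\varepsilon_jx_j\theta_j^{\mathsf T}-\frac{\kappa AL_\theta^{\mathsf T}}N\Big).\tag{1}$$

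Here $\operatorname{sym}$ denotes the symmetric part of a matrix.

### 4.2 An expansion that vanishes at the sharp null

We have $R=\mathbb E\varphi_{X^1}$, while $\mathbb E\varphi_x=\alpha$ identically in $x$ (Lemma D). Therefore

$$\ell(\theta):=\frac{d}{ds}\mathbb E\varphi_{X^s}\Big|_{s=0}=\sum_j\theta_j\cdot\nabla_{x_j}\mathbb E[\varepsilon_j\varphi_x].\tag{2}$$

Let $R^*=\int\varphi(a,S+S_\theta,1-\alpha)\,\gamma_S(da)$ be the rejection probability predicted by the central limit theorem.

**Proposition 1.** *Under the conditions of Theorem 1,*

$$R=R^*+\ell(\theta)+O(m\sigma^2),\qquad|\ell(\theta)|\le Cr\sigma,\qquad c\sigma^2\le\alpha-R^*\le C\sigma^2.$$

Theorem 1 follows by taking $m_0$ small enough that the remainder is at most $c\sigma^2/2$.

An ordinary Edgeworth expansion would not suffice here, because its remainder does not shrink with $\sigma$. We instead compare two derivatives of the rejection probability with their Gaussian counterparts. The comparison must hold in every direction, including effects concentrated on a few units.

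## 5 Extensions

### 5.1 Exact validity with unequal arms

By (2), the linear term vanishes if rejection is uncorrelated with every $Z_j$ under every sharp null. For a two-sided test with equal arms, the symmetry $Z\mapsto1-Z$ ensures this. With unequal arms it can be imposed by regression.

For the observed array $x$, compute under the reference distribution

$$b_k=\frac{\mathbb E\,\partial_{a_k}\varphi\{A,S+\kappa B,g(x)\}}{\mathbb E\cos A_k},\qquad k=1,\dots,d.$$

Regress $\varphi_x-\sum_kb_k\sin A_k$ on $1,w_1,\dots,w_N$ by least squares over $w\in\Omega$, and call the residual $\operatorname{res}(w)$. The sine terms remove the part of the correlation that is linear in $x$ by means of a bounded function. The corrected test rejects with probability

$$\tilde\varphi_x=\alpha+(1-h)\operatorname{res}(Z).$$

If this expression is undefined or leaves $[0,1]$ for some assignment, use the uncorrected test. That choice depends only on $x$, so the procedure is always valid under $H_F$.

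**Theorem 3.** *Under the conditions of Theorem 1, take a two-sided statistic, $h\le1/2$ and any $p\in[\lambda,1-\lambda]$. The corrected test has rejection probability exactly $\alpha$ if $\sigma=0$, and at most $\alpha-c\sigma^2$ in general. Its conditional rejection probability differs from that of the uncorrected test by at most $Ch$, outside an event whose probability is $O(m^k)$ for every $k$.*

### 5.2 Rerandomized designs

Append the covariates to the outcomes as coordinates with no treatment effect, and let $\hat V$, $m$ and Assumption 1 refer to the enlarged vectors. Write $A=(A',A'')$ for the outcome and covariate parts. A rerandomized design (Morgan and Rubin, 2012) conditions both $Z$ and $W$ on $A''\in M$. We take $M$ to be fixed, closed, convex and symmetric, with nonempty interior.

We dither only $A'$, and use the conditional prepivoting transformation of Cohen and Fogarty (2022). Thus $f\{H(\hat V)(A'+h\hat V_{11}^{1/2}\xi)\}$ is transformed by the distribution function it would have for fixed $\hat V$ if $A$ followed $\gamma_{\hat V}$ conditioned on $A''\in M$. Here $\hat V_{11}$ is the outcome block, and $H$ takes values in the invertible $d\times d$ matrices.

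**Theorem 4.** *Under the conditions of Theorem 1, take a two-sided statistic and allow the constants to depend on $M$. Then $R=\alpha$ if $\sigma=0$, and $R\le\alpha+Cm^{2-\eta}$ in general. If $n_1=n_0$, then $R\le\alpha-c\sigma^2$.*

## 6 Discussion

### 6.1 Limitations and open questions

The threshold $m_0$ is uniform over populations, but our proofs give no useful numerical value for it. The theorems also concern the full reference distribution, whereas practice usually relies on a Monte Carlo sample from it. We do not know whether a one-sided test can be corrected as in Theorem 3, or which non-lattice conditions would make the dither unnecessary.

### 6.2 Summary

Exactness under the sharp null improves inference under the weak null. Near a sharp null it makes the approximation error proportional to the heterogeneity, and farther away the conservative variance estimate absorbs that error. For dithered two-sided tests, the two effects together allow a single procedure to be exact for Fisher's hypothesis and valid for Neyman's with no error term.

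# Appendix

## A Useful lemmas

Constants may depend on the choices fixed in Theorem 1, and $m$ is assumed sufficiently small. Call $x$ *regular* if it is centered, $\max|x_j|\le C_0m$ and $C_0^{-1}I\preceq S\preceq C_0I$, where $C_0$ is a large constant depending on $\lambda$. In this section $x$ is any regular array. Note that $1/N\le Cm^2$.

A *polynomial of size $\rho$* is $\rho$ times a polynomial in linear forms $L_v$ with $|v|\le1$, whose degree, coefficients and number of variables are bounded. For example, $\varepsilon_j$ and $A$ have size 1, and $B$ has size $m$.

Polynomials of size 1 have bounded moments of every order. Indeed, negative association (Joag-Dev and Proschan, 1983) and Hoeffding's lemma show that $L_v$ is sub-Gaussian, after splitting $v$ into its positive and negative parts. The same bound holds for independent Bernoulli assignments.

Put $\zeta_j=t\cdot x_j$, $\chi_P(t)=\mathbb E[Pe^{iL_\zeta}]$ and $e_0(t)=\exp(-t^{\mathsf T}St/2)$. Fix a small $c_0>0$. A function is $\mathcal O(\rho)$ if it and each of its derivatives are bounded by $C\rho e^{-c|t|^2}$ on $\{|t|\le c_0/m\}$, with constants that may depend on the order of the derivative.

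**Lemma A.** *If $P$ has size $\rho$, then $\chi_P=\mathcal O(\rho)$.*

*Proof.* Differentiation multiplies $P$ by coordinates of $iA$, so it suffices to bound $\chi_P$ itself when $\rho=1$. We use the conditioning device of Erdős and Rényi (1959). Let $\mathbb E^\circ$ refer to independent Bernoulli($p$) assignments, and put $\vartheta_j=\vartheta+\zeta_j/\sqrt{pq}$. Since $\mathbb P^\circ(\sum Z_j=n_1)\ge c/\sqrt N$,

$$|\chi_P(t)|\le C\sqrt N\int_{-\pi}^{\pi}\big|\mathbb E^\circ[Pe^{i\sum\vartheta_jZ_j}]\big|\,d\vartheta.$$

Write $e^{i\vartheta_jZ_j}=a_j+b_j\varepsilon_j$, so that $|a_j|^2+|b_j|^2=1$ and $|b_j|^2=2pq(1-\cos\vartheta_j)$. Let $k$ be the degree of $P$. By Cauchy–Schwarz in the orthonormal basis of products of the $\varepsilon_j$, the squared integrand is at most

$$C\sum_{|J|\le k}\prod_{j\in J}|b_j|^2\prod_{j\notin J}|a_j|^2\le C2^k\prod_j(1-|b_j|^2/2)\le Ce^{-c\sum\vartheta_j^2}.$$

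The last step uses $|\vartheta_j|\le3\pi/2$. Finally, $\sum\vartheta_j^2=N\vartheta^2+t^{\mathsf T}St/(pq)$, and integration gives the claim. ∎

The next lemma supplies weighted versions of the Edgeworth expansion for sampling without replacement (Robinson, 1978). Its proof uses an exchangeable pair (Stein, 1986). Products of arrays are taken coordinatewise.

**Lemma B.** *For centered real arrays $v,w$ of bounded norm,*

$$\chi_{L_v}=\Big(i\sum v_j\zeta_j-\frac\kappa2\sum v_j\zeta_j^2\Big)\chi_1+\mathcal O(m^2),\tag{3}$$

$$\chi_1=\Big(1-\frac{i\kappa}6\sum\zeta_j^3\Big)e_0+\mathcal O(m^2),\tag{4}$$

$$\chi_{L_vL_w}=\Big(\sum v_jw_j-\sum v_j\zeta_j\sum w_j\zeta_j\Big)e_0+\mathcal O(m).\tag{5}$$

*Proof.* Write $v_{jk}=v_j-v_k$ and $\Delta=\varepsilon_j-\varepsilon_k\in\{0,\pm(pq)^{-1/2}\}$. Since $\Delta^2=2+\kappa(\varepsilon_j+\varepsilon_k)-2\varepsilon_j\varepsilon_k$, we have

$$\frac1{2N}\sum_{j,k}v_{jk}\Delta=L_v,\qquad\Gamma(v,w):=\frac1{4N}\sum_{j,k}v_{jk}w_{jk}\Delta^2=\sum_jv_jw_j+\frac\kappa2L_{vw}+\frac{L_vL_w}N.$$

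Swapping $Z_j$ and $Z_k$ preserves the design, changes the sign of $\Delta$, and fixes $L_\zeta-\Delta\zeta_{jk}/2$. Hence $\mathbb E[\Delta e^{i(L_\zeta-\Delta\zeta_{jk}/2)}]=0$, which is the identity

$$\chi_\Delta=i\sqrt{pq}\,\tan\Big(\frac{\zeta_{jk}}{2\sqrt{pq}}\Big)\chi_{\Delta^2}.\tag{6}$$

Multiply by $v_{jk}/(2N)$, sum, and linearize the tangent. Lemma A and the bound $N^{-1}\sum|v_{jk}||x_{jk}|^3\le Cm^2$ give

$$\chi_{L_v}=i\chi_{\Gamma(v,\zeta)}+\mathcal O(m^2)=i\sum v_j\zeta_j\,\chi_1+\frac{i\kappa}2\chi_{L_{v\zeta}}+\mathcal O(m^2).$$

As $|vx|\le Cm$, it follows that $\chi_{L_v}=i\sum v_j\zeta_j\,\chi_1+\mathcal O(m)$. This weaker formula is unaffected by centering $v$. Applying it to $vx/m$ and substituting proves (3).

Taking $v$ to be the coordinates of $x$ in (3) gives

$$\nabla\chi_1+St\,\chi_1=-\frac{i\kappa}2\sum x_j\zeta_j^2\,\chi_1+\mathcal O(m^2).$$

If $D(0)=0$ and $\nabla D+St\,D=E=\mathcal O(\rho)$, then

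$$D(t)=\int_0^1e^{-(1-s^2)t^{\mathsf T}St/2}\,t\cdot E(st)\,ds=\mathcal O(\rho).$$

Apply this first to $\chi_1-e_0$, with $\rho=m$. Then apply it to $\chi_1-(1-i\kappa\sum\zeta_j^3/6)e_0$, with $\rho=m^2$. This proves (4).

For (5), the same swap gives

$$\begin{aligned}\chi_{\Delta L_w}&=\tfrac12\mathbb E\big[\Delta\{L_w-(L_w-\Delta w_{jk})e^{-i\Delta\zeta_{jk}}\}e^{iL_\zeta}\big]\\&=\tfrac i2\zeta_{jk}\chi_{\Delta^2L_w}+\tfrac12w_{jk}\chi_{\Delta^2}+\mathcal O(|x_{jk}|^2+|x_{jk}||w_{jk}|).\end{aligned}$$

Lemma A applies to the remainder because every function of $\Delta$ is a quadratic polynomial in $\Delta$. Summing as before yields

$$\chi_{L_vL_w}=i\chi_{\Gamma(v,\zeta)L_w}+\chi_{\Gamma(v,w)}+\mathcal O(m).$$

Now use (3), (4) and $\chi_{L_{vw}}=i\sum v_jw_j\zeta_j\,\chi_1+\mathcal O(m)=\mathcal O(m)$. ∎

For $g\in(1/2,1)$ we may write

$$1-\varphi(a,V,g)=\mathbb P\{\Lambda(a+hV^{1/2}\xi)\in K\},\qquad\Lambda=H(V)/Q(V,g),\tag{7}$$

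where $Q$ is the $g$-quantile of $f\{H(V)\,\cdot\}$ under $\gamma_{(1+h^2)V}$. The cone $\{f=0\}$ lies in a half-space, so $Q>0$. The Gaussian measure of $tK$ is smooth in the covariance and in $t>0$, and polar coordinates show that its derivative in $t$ is positive. Hence $\Lambda$ is smooth, uniformly in $h$.

Let $\psi$ denote $\varphi$ or any fixed partial derivative of it. For $\omega=(b,V,g)$, write $a+\omega=(a+b,V,g)$. Below, $\omega$ is nonrandom, $b$ is bounded, and $(V,g)$ lies in a fixed compact convex subset $\mathcal C$ of $\{V\succ0\}\times(1/2,1)$. Let $\mathbb E^*$ denote expectation after replacing $\varepsilon$ by a standard Gaussian vector minus the average of its coordinates.

**Lemma C.** *(a) Let $\nu$ be a signed measure with bounded absolute moments of each order. If its Fourier transform is $\mathcal O(m^k)$ for some $k\ge0$, then $\int\psi(a+\omega)\,\nu(da)=O(m^k)$.*

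*(b) Let $P$ have size 1. Let $U$ be a vector of polynomials of size $m$ such that the $(V,g)$ part of $\omega+U$ lies in $\mathcal C$. For each $J\ge0$,*

$$\mathbb E[P\psi(A+\omega+U)]=\sum_{j<J}\frac1{j!}\mathbb E\big[P\,U^{\otimes j}\cdot\partial^j\psi(A+\omega)\big]+O(m^J).$$

*In particular, the left side is bounded.*

*(c) If moreover $P$ is a product of $k\le2$ linear forms, then*

$$\mathbb E[P\psi(A+\omega+U)]=\mathbb E^*[P\psi(A+\omega)]+O(m).$$

*The error is $O(m^2)$ if $k\le1$, $b=0$, $U=(0,\kappa B,0)$ and $\psi$ has parity $(-1)^k$ in $a$.*

*In (b) and (c), the constraint on $\omega+U$ may fail on an event whose probability is $O(m^n)$ for every $n$, provided that event is omitted from the left side.*

*Proof.* By (7), $\int\{1-\varphi(a+\omega)\}\,\nu(da)$ is the integral over $K$ of a function whose Fourier transform is

$$\hat\nu(\Lambda^{\mathsf T}t)\exp\big(it\cdot\Lambda b-h^2t^{\mathsf T}\Lambda V\Lambda^{\mathsf T}t/2\big).$$

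Every derivative of this expression in $(t,\omega)$ has $L^1$ norm $O(m^k)$. On $\{|\Lambda^{\mathsf T}t|\le c_0/m\}$ this follows from the hypothesis. Elsewhere the Gaussian factor makes the integral smaller than every power of $m$, because $h/m\ge m^{-\eta}$. By Fourier inversion, the function and its derivatives in $\omega$ are bounded at $y$ by $Cm^k(1+|y|)^{-d-1}$. Together with $\hat\nu(0)=O(m^k)$, this proves (a).

Differentiating the Gaussian density in (7) bounds each derivative of $\varphi$ of order $n$ by $Ch^{-n}(1+|a|)^n$. If $\psi$ has order $n$, the expected Taylor remainder after $J'$ terms is therefore $O(m^{\eta J'-n})$. The $j$th term is $O(m^j)$ by (a) and Lemma A. Taking $J'$ large proves (b). The same pointwise bounds show that an exceptional event contributes negligibly to the Taylor terms.

For (c), Lemma B shows that $\chi_P$ differs from its Gaussian counterpart by $\mathcal O(m)$. Apply (a), and (b) with $J=1$.

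Under the extra conditions, use $J=2$. In the zeroth term, only the part of that difference with parity $(-1)^k$ contributes, and this part is $\mathcal O(m^2)$ by (3) and (4). The first term is $m$ times an expectation whose Gaussian counterpart vanishes by oddness. It is therefore $O(m^2)$ by the first assertion of (c). ∎

Define $F_\psi(x,g)=\mathbb E\psi(A,S+\kappa B,g)$ and $F^*_\psi(x,g)=\mathbb E^*\psi(A,S,g)$. Write $F=F_\varphi$. The construction of the prepivoted statistic gives

$$F^*_\varphi(x,g)=1-g\quad\text{for every }x.\tag{8}$$

**Lemma D.** *For $g$ near $1-\alpha$, the function $F_\psi-F_\psi^*$ and its first two derivatives in unit directions of $(x,g)$ are $O(m)$. The critical value is smooth, satisfies $F\{x,g(x)\}=\alpha$, and obeys*

$$|g(x)-(1-\alpha)|+|\nabla g(x)|+\|\nabla^2g(x)\|_{\rm op}\le Cm.$$

*For a two-sided statistic, $F(x,g)-(1-g)$ and $|\nabla g(x)|$ are $O(m^2)$.*

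*Proof.* Differentiate in a centered unit direction $v$. Then $\dot A=L_v$, the matrices $\dot S$ and $\ddot S$ are bounded, $\dot B$ has size $m$, and $\ddot B=2\sum\varepsilon_jv_j^{\otimes2}$.

In the chain rule, terms containing $\dot B$ are $O(m)$ by Lemma C(b). Terms containing neither $\dot B$ nor $\ddot B$ match the corresponding terms of $F_\psi^*$ up to $O(m)$, by Lemma C(c). The remaining terms have the form $\mathbb E[L_w\psi_V]$ with $\sum|w_j|\le C$. They are also $O(m)$, by Lemma C(c) and the identity

$$\mathbb E^*[L_w\psi_V]=\Big(\sum w_jx_j\Big)^{\mathsf T}S^{-1}\mathbb E^*[A\psi_V].$$

Derivatives in $g$ only change $\psi$. This proves the first assertion. By (8), $\partial_gF=-1+O(m)$, and implicit differentiation gives the bounds on $g(x)$.

If $K=-K$, then $\varphi$ is even in $a$, and the last assertion of Lemma C(c) applies to $F$. It also applies to the first two terms of

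$$\partial_vF=\mathbb E[L_v\cdot\varphi_a+\dot S\cdot\varphi_V+\kappa\dot B\cdot\varphi_V].$$

The third term is $O(m^2)$, because $\dot B$ has size $m$ and the Gaussian expectation vanishes. Hence $\partial_vF=O(m^2)$. ∎

The final lemma is a strict, local form of Anderson's inequality and of its one-sided analogue. The use of Ehrhard's inequality for the latter is from Fogarty (2026).

**Lemma E.** *Let $\mathcal K$ be closed and convex, with nonempty interior and no line parallel to $e\ne0$. Let $\Sigma\succ0$ and $u(s)=\gamma_\Sigma(\mathcal K-se)$. If $\mathcal K=-\mathcal K$ or $u(0)>1/2$, then $u''(0)<0$.*

*Proof.* Suppose $u''(0)\ge0$. We first show that $u'(0)=0$. This is immediate under symmetry. Otherwise $k=\Phi^{-1}(u)$ is concave (Ehrhard, 1983) and $k(0)>0$, so the claim follows from $u''=\Phi'(k)(k''-kk'^2)$.

After a linear change of variables and a rescaling of $s$, we may take $\Sigma=I$ and $e$ the first basis vector. Let $\pi(t)$ be the Gaussian measure of the section of $\mathcal K$ with first coordinate $t$. The integrals of $\pi-u(0)$ against $1,t,t^2$ under $\mathcal N(0,1)$ are $0,0,u''(0)$.

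The function $\pi$ is log-concave (Prékopa, 1973), so $\{\pi>u(0)\}$ is an interval. Choose a nonzero polynomial of degree at most two, with nonpositive coefficient of $t^2$, that is nonnegative on this interval and nonpositive outside it. Its product with $\pi-u(0)$ is nonnegative and has nonpositive integral. Thus $\pi=u(0)>0$ almost everywhere.

Almost every section therefore meets a fixed ball. It follows that both $e$ and $-e$ are recession directions of $\mathcal K$, a contradiction. ∎

## B Proof of Proposition 1

**The Gaussian term.** Let $\bar V=S+S_\theta$ and $\mathcal K=\Lambda(\bar V,1-\alpha)^{-1}K$. For $s\in[0,1]$, put $\Sigma_s=(1+h^2)\bar V-sS_\theta$. Then $\gamma_{\Sigma_0}(\mathcal K)=1-\alpha$ and $\gamma_{\Sigma_1}(\mathcal K)=1-R^*$. By the heat equation,

$$\frac d{ds}\gamma_{\Sigma_s}(\mathcal K)=-\frac12S_\theta\cdot\nabla_b^2\gamma_{\Sigma_s}(\mathcal K-b)\Big|_{b=0}.$$

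The matrices $\Sigma_s$ and $\Lambda$ range over compact sets of invertible matrices. By Lemma E and compactness, the derivative lies between $c\sigma^2$ and $C\sigma^2$ whenever $\gamma_{\Sigma_s}(\mathcal K)\ge1-\alpha$. That inequality therefore persists on $[0,1]$, and integration gives the bounds on $\alpha-R^*$.

**The linear term.** Put $g_1=\sum_j(\varepsilon_j-\kappa)\theta_j\cdot\nabla_{x_j}g(x)$. By (1),

$$\ell(\theta)=\mathbb E[V_1\cdot\varphi_V+g_1\varphi_g],\tag{9}$$

with derivatives evaluated at $(A,S+\kappa B,g(x))$. Both $V_1$ and $g_1$ have size $m\sigma$, so $|\ell|\le Cm\sigma$ by Lemma C(b).

For a two-sided statistic, $g_1$ has size $m^2\sigma$ by Lemma D, and so does $AL_\theta^{\mathsf T}/N$. The rest of $V_1$ is a linear form of size $m\sigma$, whose Gaussian expectation against the even function $\varphi_V$ is zero. Lemma C(c) gives $|\ell|\le Cm^2\sigma$.

If also $p=1/2$, then $\kappa=0$, and both the design and $\varphi_x$ are invariant under $\varepsilon\mapsto-\varepsilon$. Hence $\ell=0$ by (2).

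**The remainder for small $\sigma$.** Since $|X^s-x|\le C\sigma$, there is a constant $\sigma_0>0$ such that, if $\sigma\le\sigma_0$, the centered array $X^s$ is regular for every $s$ and every assignment. Lemma D then gives, for every assignment,

$$|g(X^1)-g(x)-g_1|\le C_1m\sigma^2.$$

Define

$$R_\pm(s)=\mathbb E\varphi\big\{A,\hat V_s,g(x)+sg_1\pm C_1ms^2\sigma^2\big\},\qquad R^*(s)=\mathbb E^*\varphi(A,S+s^2S_\theta,1-\alpha).$$

Because $\varphi$ decreases in $g$, we have $R_+(1)\le R\le R_-(1)$. All three functions equal $\alpha$ at $s=0$. Their derivatives there are $\ell(\theta)$ for $R_\pm$ and zero for $R^*$.

The $(V,g)$ argument of $R_\pm(s)$ stays in a fixed set $\mathcal C$, and by (1) it has the following properties:

- It equals $(S+s^2S_\theta,1-\alpha)$ plus a polynomial of size $m$.
- Its first derivative in $s$ is $(2sS_\theta,0)$ plus a polynomial of size $m\sigma$.
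- Its second derivative is $(2S_\theta,0)$ plus a polynomial of size $m\sigma^2$.

The chain rule and Lemma C now give

$$R_\pm''(s)=\mathbb E^*\big[2S_\theta\cdot\varphi_V+4s^2\varphi_{VV}(S_\theta,S_\theta)\big]+O(m\sigma^2)=(R^*)''(s)+O(m\sigma^2).$$

Integrating twice proves the expansion.

**The remainder for $\sigma>\sigma_0$.** By (1), $\hat V_1$ is $S+S_\theta$ plus a polynomial of size $m$. Outside an event whose probability is $O(m^n)$ for every $n$, we thus have $\hat V_1\succeq\lambda I/2$. The centered array $X^1$ is then regular, because the $\varepsilon_j^2$ are bounded. Lemma D gives $|g(X^1)-(1-\alpha)|\le Cm$. Monotonicity in $g$ and Lemma C(c) yield $R=R^*+O(m)$. This suffices, since $\ell=O(m)$ and $\sigma>\sigma_0$. ∎

The last argument also applies when $\sqrt N\bar\tau=b$ is bounded. The scaled difference in means is then $A+b$, and

$$R=\mathbb E^*\varphi(A+b,S+S_\theta,1-\alpha)+O(m).$$

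The Gaussian expression is smooth in $h^2$, which proves the claim in Remark 1.

## C Proof of Theorem 2

**Parts (a) and (b).** Let $x$ be the unit-norm orthogonal polynomial of degree one on $\{1,\dots,N\}$. Let $\theta$ be the one of degree $n$, where $n=2$ in (a) and $n=3$ in (b). After rescaling, these converge uniformly to Legendre polynomials. Their entries are therefore $O(m)$ with $m\asymp N^{-1/2}$, and $\mu=\sum\theta_jx_j^n$ satisfies $|\mu|\asymp m^{n-1}$.

It suffices to show that $|\ell(\theta)|\asymp|\mu|$. Indeed, take $u=\sqrt{Npq}\,x$, $\tau=\pm\sigma\sqrt N\theta$, $y(1)=u+p\tau$ and $y(0)=u-q\tau$. With the appropriate sign, Proposition 1 gives $R-\alpha\ge\sigma|\ell(\theta)|-C\sigma^2$. Now choose $\sigma=|\ell(\theta)|/(2C)$.

Since $\partial_\theta g\,\partial_gF=-\partial_\theta F$, Lemmas C and D give $\mathbb E[g_1\varphi_g]=\kappa\,\partial_\theta F+O(m^n)$. As $\theta\perp x$, the term $AL_\theta/N$ in (9) has Gaussian expectation zero against $\varphi_V$, and contributes $O(m^3)$. Thus

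$$\ell(\theta)=\kappa\,\mathbb E[L_\theta\varphi_a]+2(1+\kappa^2)\,\mathbb E[L_{x\theta}\varphi_V]+O(m^n).\tag{10}$$

Write $\langle\psi\rangle=\mathbb E^*\psi\{A,1,g(x)\}$. We expand (10) in $\kappa B$ by Lemma C(b), and evaluate the terms by Lemmas B and C(a). A term $(it)^ke_0$ in $\chi_P$ contributes $\langle\partial_a^k\psi\rangle$ to $\mathbb E[P\psi]$.

In (a), equations (3) and (5) give, up to $O(m^2)$,

$$\mathbb E[L_\theta\varphi_a]=\kappa\mu\big\langle\tfrac12\varphi_{aaa}+\varphi_{aV}\big\rangle,\qquad\mathbb E[L_{x\theta}\varphi_V]=\mu\langle\varphi_{aV}\rangle.$$

The function $\mathbb E^*\varphi\{A+b,V,g(x)\}$ converges, with its derivatives, to $\Phi(b-z\sqrt V)$. Hence $\langle\varphi_{aaa}\rangle\to(z^2-1)\Phi'(z)$ and $\langle\varphi_{aV}\rangle\to-z^2\Phi'(z)/2$. Therefore

$$\ell(\theta)/\mu\to-\big\{(1+\kappa^2)z^2+\kappa^2/2\big\}\Phi'(z)\ne0.$$

In (b), applying (3) and (5) to $x\theta/m$ and $(x^2-1/N)/m$ gives

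$$\mathbb E[L_{x\theta}\varphi_V]=\kappa\mu\big\langle\tfrac12\varphi_{aaV}+\varphi_{VV}\big\rangle+O(m^3).$$

The other term of (10) needs one more order. Take $\zeta_j=tx_j+s(x_j^2-1/N)$ with $|s|\le1$. The proofs of Lemma A and of (3), (5) and (6) apply with derivatives in $s$ allowed, because $|\zeta|^2\ge t^2/2-C$ and $|x_j^2-x_k^2|\le Cm|x_{jk}|$. We have $\chi_1=e_0+\mathcal O(m)$, $\chi_{\Delta^2}=2e_0+\mathcal O(m)$ and $\sum\theta_j\zeta_j=0$. The last identity implies $\sum_{j,k}\theta_{jk}\zeta_{jk}^3=2N\sum\theta_j\zeta_j^3$ and $\chi_{L_\theta L_\zeta}=\mathcal O(m)$. Keeping the cubic term of the tangent in (6) gives

$$\chi_{L_\theta}=\frac{i\kappa}2\chi_{L_{\theta\zeta}}+\frac{i\mu t^3}{12pq}e_0+\mathcal O(m^3).$$

By (3), $\chi_{L_{\theta\zeta}}=\mu(2its-\kappa t^3/2)e_0+\mathcal O(m^3)$. Since $1/(pq)=\kappa^2+4$,

$$\chi_{L_\theta}=\mu\Big\{\kappa(it)(is)+\frac{\kappa^2-2}6(it)^3\Big\}e_0+\mathcal O(m^3).$$

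Differentiating up to twice at $s=0$ evaluates the transforms weighted by $L_\theta$, $L_\theta B$ and $L_\theta B^2$. Consequently

$$\mathbb E[L_\theta\varphi_a]=\mu\Big\langle\frac{\kappa^2-2}6\varphi_{aaaa}+\kappa^2\varphi_{aaV}\Big\rangle+O(m^3).$$

The limiting function is now $\Phi(b-z\sqrt V)+\Phi(-b-z\sqrt V)$. The limits of $\langle\varphi_{aaaa}\rangle$, $\langle\varphi_{aaV}\rangle$ and $\langle\varphi_{VV}\rangle$ are $z\Phi'(z)$ times $2(z^2-3)$, $1-z^2$ and $(1+z^2)/2$, respectively. Substitution in (10) gives

$$\ell(\theta)/\mu\to\kappa z\Phi'(z)\big\{2-\tfrac23(1+\kappa^2)(z^2-3)\big\}\ne0.$$

**Part (c).** With equal arms, $\hat V$ does not depend on $w$, so the undithered test is the randomization test based on $|\hat\tau|$. Let $4$ divide $N$, and let half of the $u_j$ equal $1$ and the rest $-1$. Set $\tau_1=-\tau_2=1$ and all other effects to zero. Let $T(w)+N/4$ count the units with $w_j=u_j=1$. Then

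$$\sum_j\varepsilon_j(w)y_j(Z_j)=4T(w)+\tfrac12\{\varepsilon_1(w)\varepsilon_1(Z)-\varepsilon_2(w)\varepsilon_2(Z)\}.\tag{11}$$

The second term lies in $\{0,\pm1\}$ and vanishes at $w=Z$.

Write $z\sqrt N/4+1/2=k+b$, with $k$ an integer and $b\in[0,1)$. The left side diverges with increments tending to zero, so $b\in[0.1,0.2]$ for infinitely many $N$. Stirling's formula for the symmetric hypergeometric law gives $a_N:=\mathbb P(|T|=k)\sim8\Phi'(z)/\sqrt N$ and

$$\mathbb P(|T|\ge k)=2\Phi\{-4(k-\tfrac12)/\sqrt N\}+O(1/N)=\alpha+\{b+o(1)\}a_N.$$

Given $|T(W)|=k$, the second term of (11) equals $-\operatorname{sign}T(W)$ with probability $1/4+o(1)$. When $|T(Z)|\ge k$, the $p$-value is therefore at most $\alpha+\{b-1/4+o(1)\}a_N<\alpha$. Hence $R\ge\alpha+\{0.1+o(1)\}a_N$. ∎

## D Proof of Theorem 3

Let $x$ be regular. Since $\mathbb E[\varepsilon_jL_\beta]=N\beta_j/(N-1)$ for centered $\beta$, the regression residual is $\varphi_x-\alpha-D_x$, where

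$$D_x=b\cdot(\sin A-\mathbb E\sin A)+L_\beta,\qquad\beta_j=\frac{N-1}N\mathbb E[\varepsilon_j(\varphi_x-b\cdot\sin A)].$$

We claim that for every unit direction $v$ and $i=0,1,2$,

$$|\partial_v^ib|+\sum_j|\partial_v^i\beta_j|\le Cm.\tag{12}$$

Call a function of $x$ *tame* if it and its first two derivatives in unit directions are bounded. Say that a quantity indexed by $j$ has *order $n$* if it is a sum of boundedly many terms, each a tame function times $n$ factors, possibly averaged over further indices. Each factor must be $N^{-1/2}$, a coordinate of $x_j$, or a coordinate of $x_k$ for an averaging index $k$.

A quantity of order 3 and its first two derivatives have $\ell^1$ norm $O(m)$. To see this, note that one factor remains undifferentiated and is $O(m)$, while Cauchy–Schwarz bounds the sum of the products of the other two.

Let $\psi$ be $\varphi$, a coordinate of $\sin a$, or a derivative of either, evaluated at $(A,S+\kappa B,g(x))$. Put $\tilde x_j=(x_j,\kappa x_j^{\otimes2}-\kappa S/N)$, and let $\partial$ be the gradient in $(a,V)$. Swapping $Z_j$ and $Z_k$ moves the argument by $-\Delta\tilde x_{jk}$. Call the resulting value $\psi^{jk}$, so that

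$$\mathbb E[\Delta\psi]=\tfrac12\mathbb E[\Delta(\psi-\psi^{jk})].$$

Expand by Taylor's formula with integral remainder. All the expectations that appear as coefficients are tame, by Lemmas C(b) and D. For the sines this is immediate.

A first-order expansion shows that $\mathbb E[\Delta\psi]$ is a tame multiple of $\tilde x_{jk}$. Averaging over $k$ shows that $\mathbb E[\varepsilon_j\psi]$ has order 1, and the same argument applies to $\mathbb E[\varepsilon_jL_{\tilde x}\cdot\partial\psi]$. In the third-order expansion, the quadratic term contains $\mathbb E[\Delta^3\partial^2\psi]$, and hence has order 3 because $\Delta^3=\Delta/(pq)$. Averaging the linear term $\frac12\tilde x_{jk}\cdot\mathbb E[\Delta^2\partial\psi]$ over $k$ gives

$$\mathbb E[\varepsilon_j\psi]=\tilde x_j\cdot\mathbb E[(1+\kappa\varepsilon_j/2)\partial\psi]+N^{-1}\mathbb E[(\varepsilon_j-\kappa/2)L_{\tilde x}\cdot\partial\psi]+\text{order 3}.$$

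In particular, $\mathbb E[\varepsilon_j\psi]=x_j\cdot\mathbb E\psi_a+\text{order 2}$. Substituting this back, with $\partial\psi$ in place of $\psi$, yields

$$\mathbb E[\varepsilon_j\psi]=x_j\cdot\mathbb E\psi_a+\kappa x_j^{\otimes2}\cdot\mathbb E\big[\psi_V+\tfrac12\psi_{aa}\big]+(\text{a term free of }j)+\text{order 3}.\tag{13}$$

For $\psi=\varphi$, both expectations on the right have Gaussian counterparts that vanish identically. The first vanishes by symmetry, and the second by differentiating (8) in $S$. By Lemma D, both are $O(m)$ together with their first two derivatives. The same then holds for $b$, since $\mathbb E\cos A_k$ is tame and is bounded away from zero by (4).

In $\beta_j$, the choice of $b$ cancels the term of (13) that is linear in $x_j$. The array $x_j^{\otimes2}$ and its first two derivatives are bounded in $\ell^1$. The term free of $j$ is determined by $\sum\beta_j=0$. This proves (12).

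It follows that $|D_x|\le Cm$ for every assignment. As $m/h$ is small,

$$\tilde\varphi_x=h\alpha+(1-h)(\varphi_x-D_x)$$

lies in $[0,1]$ and is within $Ch$ of $\varphi_x$. By Appendix B, the observed array is regular outside an event of the stated probability.

Suppose $\sigma\le\sigma_0$. Since $A$ is constant along $X^s$, (12) gives $|\partial_s^2D_{X^s}|\le Cm\sigma^2$ for every assignment. Also $\mathbb E\tilde\varphi_x=\alpha$ and $\mathbb E[\varepsilon_j\tilde\varphi_x]=0$ identically in $x$. As in (2), the derivative of $\mathbb E\tilde\varphi_{X^s}$ at zero therefore vanishes. Proposition 1 now gives

$$\mathbb E\tilde\varphi_{X^1}-\alpha=(1-h)(R^*-\alpha)+O(m\sigma^2).$$

For $\sigma>\sigma_0$, the same formula follows from $|D_x|\le Cm$. The right side is at most $-c\sigma^2$. ∎

## E Proof of Theorem 4

We keep $\mathbb E$ for complete randomization and insert the factor $1_M=1\{A''\in M\}$. Representation (7) holds with the conditional quantile $Q$, which is smooth by the same argument applied to $tK\times M$. Put $\delta_1=m^{1-\eta/2}$ and $\delta_2=m^{\eta/2}$.

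**Comparison with the indicator.** We claim that, for derivatives $\psi$ of order $n\le2$, the boundedness in Lemma C(b) and the first comparison in Lemma C(c) hold for $\psi1_M$. The error in the comparison is $O(\delta_1)$ if $n\le1$, and $O(\delta_2)$ if $n=2$. The constant function 1 is allowed as a case with $n=0$.

Let $h'=m^{1-\eta/3}$ and $I(a'')=\mathbb P(a''+h'\xi''\in M)$, where $\xi''$ is standard Gaussian. The functions $(1-\varphi)I$ and $I$ have representations like (7), with the sets $K\times M$ and $\mathbb R^d\times M$ and bandwidths at least $h'$. The proof of Lemma C applies to them with $\eta/3$ in place of $\eta$. It remains to bound $\mathbb E|P\psi(I-1_M)|$. The same argument will bound its Gaussian counterpart.

Fix a small $\epsilon>0$. Discarding terms smaller than every power of $m$, we may assume the following.

- The quantities $|P|$, $|A|$ and $|U|/m$ are at most $m^{-\epsilon}$, and hence $|\psi|\le Ch^{-n}m^{-n\epsilon}$.
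- The vector $A''$ is within $h'm^{-\epsilon}$ of $\partial M$.
- If $n\ge1$, the vector $\Lambda(\omega)A'$ is within $Chm^{-2\epsilon}$ of $\partial K$.

For the last point, differentiate the Gaussian integral in (7) over either $K$ or its complement, and use the Gaussian tail bound.

By Lemma A and Fourier inversion, $A$ plus independent $\gamma_{h'^2I}$ noise has a bounded density. Inside a ball of radius $Cm^{-2\epsilon}$, the $\delta$-neighborhood of the boundary of a convex set has volume at most $C\delta m^{-C\epsilon}$. The listed conditions therefore hold together with probability at most $Ch'm^{-C\epsilon}$ when $n=0$, and at most $Chh'm^{-C\epsilon}$ when $n\ge1$.

The expectation is thus $O(h'm^{-C\epsilon})$ for $n\le1$, and $O(h'h^{-1}m^{-C\epsilon})$ for $n=2$. Choosing $C\epsilon\le\eta/6$ proves the claim.

**The expansion.** The critical value solves $\mathbb E[(\varphi-\alpha)1_M]=0$. The Gaussian counterpart of the left side is $(1-\alpha-g)\mathbb E^*1_M$, which does not depend on the outcome coordinates of $x$. Moreover, $\mathbb E1_M=\mathbb E^*1_M+O(\delta_1)\ge c$. For directions in the outcome coordinates, the proof of Lemma D gives

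$$|g(x)-(1-\alpha)|+|\nabla g|\le C\delta_1,\qquad\|\nabla^2g\|_{\rm op}\le C\delta_2.$$

The path $X^s$ moves only those coordinates. Repeat Appendix B with the integrand $(\varphi-\alpha)1_M$, and with $C_1\delta_2$ in place of $C_1m$. Absorb the nonrandom shifts of $g$ into $\omega$. The remaining perturbation still has size $m$, and the shifts change Gaussian expectations by $O(\delta_2)$. Only derivatives of order at most two occur. We obtain

$$(R-\alpha)\,\mathbb E1_M=\mathbb E^*\big[\{\varphi(A',S+S_\theta,1-\alpha)-\alpha\}1_M\big]+\ell_M+O(\delta_2\sigma^2),$$

where $\ell_M$ is (9) with $1_M$ inserted, so that $|\ell_M|\le C\delta_1\sigma$.

The Gaussian term is at most $-c\sigma^2$. This follows as in Appendix B from Lemma E, applied to the symmetric set $\mathcal K\times M$, which contains no line in an outcome direction. Hence

$$R\le\alpha+C\delta_1\sigma-c\sigma^2\le\alpha+C'm^{2-\eta}.$$

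With equal arms, $\varphi_x1_M$ is invariant under $\varepsilon\mapsto-\varepsilon$, so $\ell_M=0$ as in (2). ∎

## References

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* 83, 687–697.

Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. *J. R. Stat. Soc. B* 84, 295–320.

Ding, P. (2017). A paradox from randomization-based causal inference. *Statist. Sci.* 32, 331–345.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 4, 49–61.

Fogarty, C. B. (2021). Prepivoted permutation tests. arXiv:2102.04423.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

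Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Imbens, G. and Menzel, K. (2021). A causal bootstrap. *Ann. Statist.* 49, 1460–1488.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Lahiri, S. N. (1993). Bootstrapping the Studentized sample mean of lattice variables. *J. Multivariate Anal.* 45, 247–256.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* 40, 1263–1282.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Robinson, J. (1978). An asymptotic expansion for samples from a finite population. *Ann. Statist.* 6, 1005–1011.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

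Shi, L. and Ding, P. (2022). Berry–Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv preprint.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *J. Amer. Statist. Assoc.* 116, 1898–1913.

Yu, H., Zhu, K. and Liu, H. (2024). Sharp variance estimator and causal bootstrap in stratified randomized experiments. arXiv:2401.16667.
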